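\documentclass[a4paper,12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\numberwithin{equation}{section}
\newcommand{\x}{\mathbf{x}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\bb}{\boldsymbol{\beta}}
\newcommand{\X}{\mathcal{X}}

\begin{document}

\title[$D$-optimal Designs under Pairwise Synergy]{$D$-optimal Designs for Poisson and Negative Binomial Regression with Arbitrary Pairwise Synergy Effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine the unique locally $D$-optimal design for Poisson regression with any number of non-negative explanatory variables and arbitrary synergetic two-factor interactions. This solves a problem posed by Freise, Graßhoff, Röttger and Schwabe. The result holds for every intensity that is a non-increasing log-concave function of the total effect, and thus also for negative binomial regression. The proof bounds the variance function on each contour of the intensity by a convex combination of univariate functions and needs no symmetry. We also show that the structure of the solution can fail for interactions of four or more factors.
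\end{abstract}

\maketitle

\section{Introduction}

When several toxic agents are applied together, the number of surviving cells may fall faster than the separate effects predict. Such synergy is commonly modelled by product terms in a Poisson regression, or in a negative binomial regression if the counts are overdispersed. Different pairs of agents will usually interact with different strengths, and the choice of the dose combinations should take this into account.

Without interactions the design problem is well understood. A single variable was treated by Ford, Torsney and Wu \cite{FTW} for Poisson data and by Rodr\'iguez-Torreblanca and Rodr\'iguez-D\'iaz \cite{RR} for negative binomial data. Russell et al.\ \cite{RWLE} solved the additive Poisson model in any dimension, and Schmidt and Schwabe \cite{SS} covered a large class of other intensities. For two variables with interaction, Wang et al.\ \cite{WMSY} computed Poisson designs numerically, while Kabera \cite{Kab} and Haines and Kabera \cite{HK} studied the logistic model. Kahle et al.\ \cite{KOS} considered interactions of binary predictors.

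The closest work is that of Freise, Graßhoff, Röttger and Schwabe \cite{FGRS}. Their main theorem gives a $D$-optimal four-point design for Poisson regression with two variables and a synergy effect. For $k\geq3$ variables they obtain optimal designs if all interaction parameters vanish, or if no more than two variables may be positive at a time. They conjecture that the latter design stays optimal on the full orthant when all synergy effects are equal, and they leave unequal effects as an open problem. They also propose the negative binomial model for further study. To our knowledge these questions have not been answered since.

Here we settle all three. Theorem~\ref{t:general} gives the $D$-optimal design for every $k$, every set of two-factor interactions, arbitrary strengths of synergy, and every non-increasing log-concave intensity. It also shows that the design is unique, and it allows an upper bound on the total effect. The idea of working on contours of constant intensity comes from \cite{FGRS}, where symmetry locates the maximum on each contour. We replace symmetry by an inequality for the cuts of the interaction graph.

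Sections~\ref{s:model} and~\ref{s:info} describe the model and the design problem. Section~\ref{s:main} contains the main result, Section~\ref{s:higher} shows its limits for higher-order interactions, and Section~\ref{s:disc} discusses what remains open. The technical proofs are collected in the Appendix. None of them relies on computer algebra.

\section{Model Specification}\label{s:model}

Let $\x=(x_1,\dots,x_k)\in[0,\infty)^k$, and let $E$ be any set of unordered pairs $ij$ of distinct indices. The linear component is
\[
\f(\x)^\top\bb=\beta_0+\sum_{i=1}^k\beta_ix_i+\sum_{ij\in E}\beta_{ij}x_ix_j ,
\]
with $p=1+k+|E|$ parameters. The interactions are \emph{synergetic} if
\begin{equation}\label{e:syn}
\beta_i<0\quad(1\le i\le k),\qquad \beta_{ij}\le0\quad(ij\in E).
\end{equation}
Their strengths are $\rho_{ij}=-\beta_{ij}/(\beta_i\beta_j)\ge0$. We call $\eta(\x)=\beta_0-\f(\x)^\top\bb\geq 0$ the \emph{total effect} of $\x$.

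In Poisson regression an observation at $\x$ has mean $m=\exp(\f(\x)^\top\bb)$. In negative binomial regression it has the same mean and variance $m+\alpha m^2$, where $\alpha>0$ is taken as known.

\section{Information and Design}\label{s:info}

For $0<c\le\infty$ the design region is
\[
\X_c=\{\x\in[0,\infty)^k:\ \eta(\x)\le c\}.
\]
Thus $\X_\infty$ is the orthant, and a finite $c$ imposes a lower bound on the mean. Put $U=[0,c]\cap\mathbb R$. We assume that one observation carries the information $\lambda(\x)\f(\x)\f(\x)^\top$ with intensity $\lambda(\x)=g(\eta(\x))$, where $g$ may depend on $\beta_0$ and satisfies:
\begin{itemize}
\item[(A)] $g$ is positive, continuous, non-increasing and log-concave on $U$. If $c=\infty$, then $g$ is not constant.
\end{itemize}
Up to constant factors, $g(u)=e^{-u}$ for Poisson regression and $g(u)=1/(b+e^u)$ with $b=\alpha e^{\beta_0}$ for negative binomial regression. Both satisfy (A). So do $g(u)=1-\exp(-Te^{\beta_0-u})$, which belongs to exponential lifetimes censored at time $T$, and the logistic intensity $g(u)=e^{\beta_0-u}/(1+e^{\beta_0-u})^2$ if $\beta_0\le0$.

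An approximate design $\xi$ is a finitely supported probability measure on $\X_c$. It is locally $D$-optimal at $\bb$ if it maximizes the determinant of $\M(\xi)=\int\lambda\f\f^\top d\xi$. By the equivalence theorem \cite{KW,Fed}, a design with nonsingular $\M(\xi)$ is optimal if and only if
\begin{equation}\label{e:KW}
V(\x):=\f(\x)^\top\M(\xi)^{-1}\f(\x)/p\ \le\ 1/\lambda(\x)\qquad\text{for all }\x\in\X_c .
\end{equation}
In that case every optimal design is supported by points at which \eqref{e:KW} is an equality.

If such a design has exactly $p$ support points $\x_S$, its determinant is proportional to the product of the weights. The only optimal weights on these points are therefore $1/p$. With these weights
\begin{equation}\label{e:lagr}
V(\x)=\sum_S L_S(\x)^2/\lambda(\x_S),
\end{equation}
where $L_S$ is the linear combination of the regression functions that equals $1$ at $\x_S$ and $0$ at the other support points.

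\section{Optimal Designs}\label{s:main}

For Poisson regression with $k=2$, $\beta_1=\beta_2=-1$ and $\rho=\rho_{12}$, the optimal design of \cite[Theorem~4.6]{FGRS} is uniform on $(0,0)$, $(2,0)$, $(0,2)$ and $(t,t)$. Here $t$ maximizes $t^4\exp(-2t-\rho t^2)$, a choice attributed there to Könner. For a general intensity we accordingly define
\begin{equation}\label{e:st}
s=\operatorname*{arg\,max}_{u\in U}\ u^2g(u),\qquad
t_{ij}=\operatorname*{arg\,max}_{r\ge0,\ 2r+\rho_{ij}r^2\le c}\ r^4g(2r+\rho_{ij}r^2).
\end{equation}
The maximizers exist and are positive, since for $c=\infty$ condition (A) forces $g$ to decay at least exponentially. They are unique because both functions are strictly log-concave for positive arguments.

\subsection{Standardized Case}

In this subsection $\beta_1=\dots=\beta_k=-1$ and $s=1$. Let $\xi^*$ be the uniform design on the origin, the unit vectors $\e_i$, and the points $t_{ij}(\e_i+\e_j)$, $ij\in E$. Write
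\[
h=1/g,\qquad \delta_{ij}=2t_{ij}+\rho_{ij}t_{ij}^2-1 .
\]
The values of $1/\lambda$ at the three kinds of support points are $h_0=h(0)$, $h_1=h(1)$ and $h_{ij}=h(1+\delta_{ij})$. Besides monotonicity, the first lemma contains all we need to know about $h$.

\begin{lemma}\label{l:tangent}
For $u\in U$,
\begin{equation}\label{e:T1}
h(u)\ge h_1e^{2(u-1)} .
\end{equation}
For $ij\in E$ put $t=t_{ij}$, $\rho=\rho_{ij}$, $\delta=\delta_{ij}$ and $\kappa=\max(1-2t,0)$. Then
\begin{equation}\label{e:range}
0\le\delta\le t\le(1+\delta)/2\le1,
\end{equation}
and for all $q\ge0$ with $u=2tq+\rho t^2q^2\in U$,
\begin{equation}\label{e:T2}
h(u)\ge h_{ij}\exp\bigl(4(q-1)+2\kappa(q-1)^2\bigr).
\end{equation}
\end{lemma}

Evaluation at the support points shows that the functions in \eqref{e:lagr} are
\begin{equation}\label{e:L}
L_{ij}=\frac{x_ix_j}{t_{ij}^2},\qquad
L_i=x_i-\sum_{j:\,ij\in E}t_{ij}L_{ij},\qquad
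L_0=1-\eta+\sum_{ij\in E}\delta_{ij}L_{ij}.
\end{equation}
We have to prove that $V=h_0L_0^2+h_1\sum_iL_i^2+\sum_{ij\in E}h_{ij}L_{ij}^2$ is at most $h(\eta)$.

Fix a level $u\in U$, $u>0$. The contour $\eta=u$ meets the diagonal of the face $ij$ at $r_{ij}(\e_i+\e_j)$, where $r_{ij}>0$ solves $2r_{ij}+\rho_{ij}r_{ij}^2=u$. Set
\[
q_{ij}=r_{ij}/t_{ij},\qquad D_{ij}=\delta_{ij}q_{ij}^2,\qquad Z_{ij}=t_{ij}q_{ij}^2,
\]
and define
\begin{align*}
A(u)&=h_0(1-u)^2+h_1u^2,\\
B_{ij}(u)&=h_0(1-u+D_{ij})^2+2h_1(r_{ij}-Z_{ij})^2+h_{ij}q_{ij}^4,\\
R_{ij}(u)&=h_0(1-u+2D_{ij})^2+4h_1Z_{ij}^2 .
\end{align*}
Then $A(u)$ and $B_{ij}(u)$ are the values of $V$ where the contour meets an axis and the diagonal of the face $ij$. The additional terms $R_{ij}$ allow us to control the rest of the contour.

\begin{lemma}\label{l:contour}
Let $\x\in\X_c$ with $\eta(\x)=u>0$. Put $a_{ij}=x_ix_j/r_{ij}^2$ and $\mu=1-\frac12\sum_{ij\in E}a_{ij}(1+a_{ij})$. Then $0\le a_{ij}\le1$, $\mu\ge0$, and
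\begin{equation}\label{e:convex}
V(\x)\le\mu A(u)+\sum_{ij\in E}a_{ij}^2B_{ij}(u)+\frac12\sum_{ij\in E}a_{ij}(1-a_{ij})R_{ij}(u).
\end{equation}
The inequality is strict if $0<a_{ij}<1$ for some $ij\in E$.
\end{lemma}

The coefficients in \eqref{e:convex} are non-negative and sum to one. Hence only three univariate inequalities remain, and they involve neither $k$ nor the structure of $E$.

\begin{lemma}\label{l:axis}
$A(u)\le h(u)$, with equality only for $u=1$.
\end{lemma}

\begin{lemma}\label{l:diag}
$B_{ij}(u)\le h(u)$, with equality only for $r_{ij}=t_{ij}$.
\end{lemma}

\begin{lemma}\label{l:rem}
$R_{ij}(u)\le h(u)$.
\end{lemma}

\begin{thm}\label{t:standard}
Under \eqref{e:syn} and {\rm(A)}, in the standardized case $\xi^*$ is the unique locally $D$-optimal design on $\X_c$.
\end{thm}

\begin{proof}
We have $V(\mathbf 0)=h_0$, and Lemmas~\ref{l:contour}--\ref{l:rem} give $V(\x)\le h(\eta(\x))$ for $\x\neq\mathbf 0$. So $\xi^*$ is optimal by \eqref{e:KW}.

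Suppose that equality holds at $\x$ with $u=\eta(\x)>0$. By Lemma~\ref{l:contour} every $a_{ij}$ is $0$ or $1$. If some $a_{ij}=1$, then
\[
u\ge x_i+x_j+\rho_{ij}x_ix_j\ge2r_{ij}+\rho_{ij}r_{ij}^2=u .
\]
This forces $\x=r_{ij}(\e_i+\e_j)$, and Lemma~\ref{l:diag} gives $r_{ij}=t_{ij}$. If all $a_{ij}$ vanish, then $u=\sum_ix_i$ and $V(\x)=h_0(1-u)^2+h_1\sum_ix_i^2\le A(u)$, with equality only on an axis. Lemma~\ref{l:axis} then gives $\x=\e_i$ for some $i$. Thus every optimal design is supported by the $p$ points of $\xi^*$, and its weights must be equal.
\end{proof}

\subsection{General Case}

For arbitrary $\bb$ satisfying \eqref{e:syn}, substitute $\tilde x_i=|\beta_i|x_i/s$. This multiplies each regression function by a positive constant, which does not affect $D$-optimality. Moreover
\[
\eta(\x)/s=\sum_i\tilde x_i+\sum_{ij\in E}s\rho_{ij}\tilde x_i\tilde x_j .
\]
The new problem has intensity function $u\mapsto g(su)$, bound $c/s$ and strengths $s\rho_{ij}$, and its maximizers \eqref{e:st} are $1$ and $t_{ij}/s$. It is therefore standardized, and Theorem~\ref{t:standard} yields our main result.

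\begin{thm}\label{t:general}
Let $k\ge1$, let $E$ be arbitrary, and let $0<c\le\infty$. Assume \eqref{e:syn} and {\rm(A)}, and define $s$ and $t_{ij}$ by \eqref{e:st}. Then there is exactly one locally $D$-optimal design at $\bb$ on $\X_c$. It gives weight $1/p$ to each of the settings
\[
\mathbf 0,\qquad \frac{s}{|\beta_i|}\,\e_i\quad(1\le i\le k),\qquad
\frac{t_{ij}}{|\beta_i|}\,\e_i+\frac{t_{ij}}{|\beta_j|}\,\e_j\quad(ij\in E).
\]
\end{thm}

For Poisson regression with two-factor interactions this solves the design problem on the orthant at every parameter value.

\begin{cor}\label{c:poisson}
In Poisson regression on $[0,\infty)^k$, a locally $D$-optimal design exists at $\bb\in\mathbb R^p$ if and only if \eqref{e:syn} holds. It is then the design of Theorem~\ref{t:general} with
\[
s=2,\qquad t_{ij}=\frac{4}{1+\sqrt{1+8\rho_{ij}}}.
\]
\end{cor}

The formulae follow by differentiation in \eqref{e:st}. If some $\beta_i\ge0$ or some $\beta_{ij}>0$, then $\lambda\|\f\|^2$ is unbounded on the corresponding axis or diagonal. Mixing such a point with a fixed nonsingular design makes the determinant arbitrarily large, so no optimal design exists.

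When $E$ contains all pairs, Corollary~\ref{c:poisson} says that the design of \cite[Theorem~5.5]{FGRS} is optimal on the whole orthant, for equal and for unequal synergy effects. The case $k=2$ contains the main theorem of \cite{FGRS}. Differentiation in \eqref{e:st} also gives the answer for overdispersed counts.

\begin{cor}\label{c:nb}
In negative binomial regression on $[0,\infty)^k$ under \eqref{e:syn}, the locally $D$-optimal design is that of Theorem~\ref{t:general}, where $s$ and $t=t_{ij}$ are the unique positive solutions of
\[
s=2(1+be^{-s}),\qquad t+\rho_{ij}t^2=2\bigl(1+be^{-2t-\rho_{ij}t^2}\bigr),\qquad b=\alpha e^{\beta_0}.
\]
\end{cor}

For example, $b=1$ and $\rho_{ij}=0$ give $s\approx2.218$ and $t_{ij}\approx2.034$. In contrast to the Poisson case, the optimal design for two variables is not a product design even when the interaction parameter vanishes.

\section{Higher-order Interactions}\label{s:higher}

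Consider Poisson regression on $[0,\infty)^k$ with all regression functions $\x^S=\prod_{i\in S}x_i$, $|S|\le d$. Call $\xi$ a \emph{face design} if its support consists of one point $\x_S$ for each such $S$, where the positive coordinates of $\x_S$ are exactly those in $S$. By Corollary~\ref{c:poisson}, the optimal design for $d=2$ is always a face design.

At vanishing interaction parameters, face designs are also optimal for $d=k$ and $d=3$ \cite[Theorems~5.1 and~5.4]{FGRS}, and it is remarked there that the pattern carries over to higher orders. The next theorem shows that it does not do so in general.

\begin{thm}\label{t:higher}
Let $k\ge5$.
\begin{itemize}
\item[(a)] If $4\le d<k$, no face design is locally $D$-optimal when all main effects are $-1$ and all interaction parameters are $0$.
\item[(b)] If $d=k$, there is a parameter vector with negative main effects and non-positive interactions at which no face design is locally $D$-optimal.
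\end{itemize}
\end{thm}

\section{Discussion}\label{s:disc}

Theorem~\ref{t:general} shows that the optimal design can be assembled pair by pair. The setting for a pair $ij$ does not depend on how $i$ and $j$ interact with the other variables. The design is minimally supported, so it gives an optimal exact design whenever $p$ divides the sample size. Since $t_{ij}\le s$ by \eqref{e:range}, it remains optimal under additional constraints $x_i\le b_i$ with $b_i\ge s/|\beta_i|$.

A bound on the total effect simply truncates the two maximizations in \eqref{e:st}. For Poisson regression on $\X_c$ this gives
\[
s=\min(2,c),\qquad
t_{ij}=\min\Bigl(\frac4{1+\sqrt{1+8\rho_{ij}}},\ \frac c{1+\sqrt{1+c\rho_{ij}}}\Bigr).
\]
There is also a link to mixture experiments. Take $g$ constant, $c=1$, all pairs in $E$ and all $\rho_{ij}=0$. On the simplex $\sum_ix_i=1$, inequality \eqref{e:KW} is then the one behind Kiefer's optimal design for the quadratic mixture model \cite{Kie}. A breakdown at degree four, similar to Theorem~\ref{t:higher}(a), was found for mixture models by Atwood \cite{Atw}.

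For $d=3$ and for $d=k=4$ we do not know whether face designs are optimal under all synergetic parameter values. Antagonistic interactions on bounded regions are not covered either, because the proof of Lemma~\ref{l:contour} uses $\rho_{ij}\ge0$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Lemma~\ref{l:tangent}]
The function $H=\frac12\log h$ is convex on $U$. Let $\varphi$ be differentiable on $(0,\infty)$, and let $u_0$ minimize $H-\varphi$ over $U\setminus\{0\}$. For $u\in U$, $0<\theta<1$ and $u_\theta=u_0+\theta(u-u_0)$ we have
\[
\theta\bigl(H(u)-H(u_0)\bigr)\ge H(u_\theta)-H(u_0)\ge\varphi(u_\theta)-\varphi(u_0).
\]
Dividing by $\theta$ and letting $\theta\to0$ gives $H(u)\ge H(u_0)+\varphi'(u_0)(u-u_0)$.

The choice $\varphi=\log$ and $u_0=s=1$ yields \eqref{e:T1}. Next take $\varphi(u)=2\log r(u)$, where $r(u)$ is the positive root of $2r+\rho r^2=u$. By \eqref{e:st} the minimizer is $u_0=1+\delta$, and $\varphi'(u_0)=1/\sigma$ with $\sigma=t+\rho t^2=1+\delta-t>0$. Hence
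\begin{equation}\label{e:tan}
H(u)\ge H(1+\delta)+(u-1-\delta)/\sigma .
\end{equation}
Inequality \eqref{e:T1} at $u=1+\delta$ and \eqref{e:tan} at $u=1$ give
\[
\delta\le H(1+\delta)-H(1)\le\delta/\sigma .
\]
If $\delta<0$, then $\sigma<1$ and $\delta/\sigma<\delta$, which is impossible. If $\delta>0$, the display gives $\sigma\le1$, and if $\delta=0$, then $\sigma=1-t<1$. Thus $\sigma\le 1$ and $0\le\delta\le t$. Together with $1+\delta-2t=\rho t^2\ge0$ this proves \eqref{e:range}.

Finally, $u=2tq+\rho t^2q^2$ satisfies $u-1-\delta=2\sigma(q-1)+\rho t^2(q-1)^2$, and $\rho t^2/\sigma\ge\rho t^2\ge\kappa$. So \eqref{e:tan} implies \eqref{e:T2}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:contour}]
In sums over pairs we omit the index $ij$ from $a,r,q,D,Z$. Put $X=\sum_ix_i$. Since $u-2r_{ij}=\rho_{ij}r_{ij}^2\ge0$, the equation $\eta(\x)=u$ reads
\begin{equation}\label{e:level}
u=X+\sum_E(u-2r)a ,
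\end{equation}
and all its terms are non-negative.

\emph{Step 1: cuts.} For $I\subseteq\{1,\dots,k\}$ let $C$ be the set of pairs in $E$ with exactly one index in $I$. We claim that $\omega=\sum_Ca\le1$. Put $y=\sum_Cra$. Then $2y\le u\omega$, and by the Cauchy--Schwarz inequality
\[
y^2\le\omega\sum_Cx_ix_j\le\omega\Bigl(\sum_{i\in I}x_i\Bigr)\Bigl(\sum_{j\notin I}x_j\Bigr)\le\omega X^2/4 .
\]
If $\omega>1$, then \eqref{e:level} gives the contradiction
\[
u\ge X+u\omega-2y\ge u\omega-2y(1-\omega^{-1/2})\ge u\omega^{1/2}>u .
\]
This proves the claim.

We use it in two ways. First take $I=\{i\}$. Second, fix $ij\in E$ and choose $I$ uniformly at random among the sets containing $i$ but not $j$. Then $ij$ always lies in $C$, and every other pair of $E$ lies in $C$ with probability $1/2$. The first choice, and the expectation over the second, give
\begin{equation}\label{e:cut}
\sum_{j:\,ij\in E}a_{ij}\le1\quad\text{for all }i,\qquad\quad
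\sum_Ea\le2-a_{ij}\quad\text{for all }ij\in E .
\end{equation}
In particular $a_{ij}\le1$, and therefore
\begin{equation}\label{e:amgm}
x_i+x_j\ge2r_{ij}\sqrt{a_{ij}}\ge2r_{ij}a_{ij},
\end{equation}
where the last inequality is strict if $0<a_{ij}<1$.

\emph{Step 2: the weight $\mu$.} We show that
\begin{equation}\label{e:mu}
0\le\sum_ix_i^2-2\sum_Ea^2r^2\le\mu u^2 ,
\end{equation}
which includes $\mu\geq0$. The left inequality follows from \eqref{e:cut}, since
\[
2\sum_Ea^2r^2=2\sum_Eax_ix_j\le\sum_Ea(x_i^2+x_j^2)\le\sum_ix_i^2 .
\]
For the right one write $u^2=X^2+(u-X)(u+X)$. We insert $X^2\ge\sum_ix_i^2+2\sum_Ear^2$, the expression for $u-X$ from \eqref{e:level}, and $X\ge2r_{ij}a_{ij}$ from \eqref{e:amgm}. This gives
\[
u^2\ge\sum_ix_i^2+\sum_Ea\bigl[2r^2+(u-2r)(u+2ra)\bigr].
\]
The bracket equals $\frac12(1+a)u^2-2ar^2+\frac12(1-a)(u-2r)^2$. Dropping its last term proves \eqref{e:mu}.

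\emph{Step 3: the three parts of $V$.} By \eqref{e:L},
\[
L_{ij}=a_{ij}q_{ij}^2,\qquad L_i=x_i-\sum_{j:\,ij\in E}a_{ij}Z_{ij},\qquad L_0=1-u+\sum_EaD .
\]
The Cauchy--Schwarz inequality and the second part of \eqref{e:cut} give $(\sum_EaD)^2\le\sum_Ea(2-a)D^2$. Hence
\begin{align}
L_0^2&\le(1-u)^2+2(1-u)\sum_EaD+\sum_Ea(2-a)D^2\notag\\
&=\mu(1-u)^2+\sum_Ea^2(1-u+D)^2+\frac12\sum_Ea(1-a)(1-u+2D)^2 .\label{e:L0}
\end{align}
In the same way, the first part of \eqref{e:cut} gives $(\sum_ja_{ij}Z_{ij})^2\le\sum_ja_{ij}Z_{ij}^2$ for every $i$. With \eqref{e:amgm} and \eqref{e:mu} we obtain
\begin{align}
\sum_iL_i^2&\le\sum_ix_i^2-2\sum_EaZ(x_i+x_j)+2\sum_EaZ^2\notag\\
&\le\mu u^2+2\sum_Ea^2r^2-4\sum_Ea^2rZ+2\sum_EaZ^2\notag\\
&=\mu u^2+2\sum_Ea^2(r-Z)^2+2\sum_Ea(1-a)Z^2 .\label{e:Li}
\end{align}
As $Z_{ij}>0$, the second inequality is strict if some $a_{ij}$ lies in $(0,1)$. Multiply \eqref{e:L0} by $h_0$ and \eqref{e:Li} by $h_1$, and add $\sum_Eh_{ij}L_{ij}^2=\sum_Ea^2h_{ij}q^4$. The result is \eqref{e:convex}.
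\end{proof}

In the next proofs we use $W(z)=z^2e^{2(1-z)}$ and the bounds
\begin{equation}\label{e:elem}
W(z)<1-(1-z)^2\quad(0<z<1),\qquad (1+z)^2+z^2<e^{2z}\quad(z>0).
\end{equation}
With $\varepsilon=1-z$, the first is equivalent to $2\varepsilon<\log\frac{1+\varepsilon}{1-\varepsilon}$. Both therefore follow from power series.

\begin{proof}[Proof of Lemma~\ref{l:axis}]
For $0<u<1$, the bounds $h_0\le h(u)$ and \eqref{e:T1} give $A(u)/h(u)\le(1-u)^2+W(u)<1$. For $u>1$ we have $A(u)\le h_1((u-1)^2+u^2)<h_1e^{2(u-1)}\le h(u)$. Finally $A(1)=h(1)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:diag}]
We omit the index $ij$ except in $h_{ij}$. Then $u=2tq+(1+\delta-2t)q^2$, and
\begin{equation}\label{e:ell}
\ell:=1-u+D=(1-q)\bigl(1+(1-2t)q\bigr).
\end{equation}
With $\varepsilon=|q-1|$ we have
\[
B(u)=h_0\ell^2+2h_1t^2q^2\varepsilon^2+h_{ij}q^4 .
\]
For $q=1$ this equals $h(u)$. Inequality \eqref{e:T1} gives $h_1\le e^{-2\delta}h_{ij}$, and \eqref{e:range} gives $2te^{-\delta}\le\min(2t,1)=1-\kappa$. Thus
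\begin{equation}\label{e:hs}
h_0\le h_1\le e^{-2\delta}h_{ij},\qquad 4t^2h_1\le(1-\kappa)^2h_{ij}.
\end{equation}

\emph{The case $q>1$.} Since $t\le1$, we have $|\ell|\le(1+\kappa)q\varepsilon$. Put $w=q^2+\varepsilon^2$, so that $q\le w<e^{2\varepsilon}$. By \eqref{e:hs} and $(1+\kappa)^2+(1-\kappa)^2\le2+2\kappa$,
\[
B(u)/h_{ij}\le q^4+(2+2\kappa)q^2\varepsilon^2\le w^2(1+2\kappa\varepsilon^2)<e^{4\varepsilon+2\kappa\varepsilon^2}.
\]
Now \eqref{e:T2} gives $B(u)<h(u)$.

\emph{The case $0<q<1$.} We bound the three terms of $B(u)/h(u)$ separately. First, $0\le\ell\le\varepsilon(1+\kappa q)=\kappa(1-q^2)+(1-\kappa)\varepsilon$. By convexity of the square,
\begin{equation}\label{e:b1}
h_0\ell^2/h(u)\le\kappa(1-q^2)^2+(1-\kappa)\varepsilon^2 .
\end{equation}
Second, $u\ge2tq$ and \eqref{e:T1} give
\[
2h_1t^2q^2/h(u)\le2(tq)^2e^{2-4tq}\le\min\bigl(\tfrac12,\tfrac32tq\bigr),
\]
where we used $ze^{1-z}\le1$ at $z=2tq$ and at $z=4tq$, and $e<3$. This minimum is at most $(1-\kappa)q(2-q)$. For $t\le1/2$ that is clear from $1-\kappa=2t$. For $t>1/2$ we have $\kappa=0$, and $q(2-q)$ is at least $\frac32q$ if $q\le1/2$ and at least $\frac34$ otherwise. As $q(2-q)=1-\varepsilon^2$,
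\begin{equation}\label{e:b2}
2h_1t^2q^2\varepsilon^2/h(u)\le(1-\kappa)\varepsilon^2(1-\varepsilon^2).
\end{equation}
Third, by \eqref{e:T2}, the weighted arithmetic--geometric mean inequality and \eqref{e:elem},
\begin{align}
h_{ij}q^4/h(u)&\le q^4e^{4\varepsilon-2\kappa\varepsilon^2}=W(q^2)^\kappa\,\bigl(W(q)^2\bigr)^{1-\kappa}\notag\\
&<\kappa\bigl(1-(1-q^2)^2\bigr)+(1-\kappa)(1-\varepsilon^2)^2 .\label{e:b3}
\end{align}
The upper bounds in \eqref{e:b1}, \eqref{e:b2} and \eqref{e:b3} add up to exactly $1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:rem}]
In the notation of the preceding proof, $R(u)=h_0(\ell+D)^2+4h_1t^2q^4$.

\emph{The case $q\ge1$.} If $\ell+D\le0$, then $(\ell+D)^2\le\ell^2$, and \eqref{e:hs} gives $R(u)\le B(u)\le h(u)$. Now let $\ell+D>0$. From \eqref{e:ell} and $2t-1\le\delta\le1$ we get $\ell\le\varepsilon(\delta q-1)\le\delta\varepsilon^2$. Hence $\ell+D\le\delta w$ with $w=q^2+\varepsilon^2$. Also $2tq^2\le(1+\delta)w$. By \eqref{e:elem}, \eqref{e:hs} and \eqref{e:T2},
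\[
R(u)\le h_1\bigl(\delta^2+(1+\delta)^2\bigr)w^2\le h_1e^{2\delta+4\varepsilon}\le h_{ij}e^{4\varepsilon}\le h(u).
\]

\emph{The case $0<q<1$.} We first show that
\begin{equation}\label{e:Dl}
4D\ell\le(1-q^2)u .
\end{equation}
Since $t\ge\delta$, we have $u\ge q(2\delta+(1-\delta)q)$ and $\ell\le(1-q)(1+q-2\delta q)$. Therefore
\[
(1-q^2)u-4D\ell\ge q(1-q)\bigl[8q^2\delta^2+(1+q)(2-5q)\delta+q(1+q)\bigr].
\]
For $q\le2/5$ all terms in the bracket are non-negative. For $q>2/5$ its discriminant as a polynomial in $\delta$ is $(1+q)\bigl((1+q)(5q-2)^2-32q^3\bigr)$. This is negative, because $0<5q-2\le3q$ and $1+q\le7q/2$. So \eqref{e:Dl} holds.

Using $(\ell+D)^2=(1-u)^2+4D\ell$ and $2tq\le u$, we conclude that
\begin{align*}
R(u)&\le h_0(1-u)^2+(1-q^2)h_0u+q^2h_1u^2\\
&=(1-q^2)\,h_0\bigl((1-u)^2+u\bigr)+q^2A(u).
\end{align*}
The quantity $h_0((1-u)^2+u)$ is at most $h_0$ if $u\le1$ and at most $A(u)$ if $u\ge1$. Both $h_0$ and $A(u)$ are at most $h(u)$, and hence so is $R(u)$.
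\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:higher}]
Take $\beta_0=0$, so that $\lambda=e^{-\eta}$, and suppose that a face design is optimal. Its weights are equal. When the sets are ordered by size, the matrix $(\x_S^T)_{S,T}$ is triangular. Hence the determinant of the information matrix is $p^{-p}\prod_S\lambda(\x_S)(\x_S^S)^2$, where $p$ is now the number of sets $S$. Formulae \eqref{e:KW} and \eqref{e:lagr} apply to this model as well, and we exhibit a point that violates \eqref{e:KW}.

(a) Maximizing each factor of the determinant shows that all positive coordinates of $\x_S$ equal $2$. This is a rescaled corner design in the sense of \cite{KOS}, and inclusion--exclusion gives
\[
L_S(\x)=\sum_{T\supseteq S,\ |T|\le d}(-1)^{|T\setminus S|}(\x/2)^T .
\]
Let $n=d+1$, let $x_1=\dots=x_n=2q>0$, and let all other coordinates vanish. Put $v=1-1/q$ and $\gamma=e^{-2}$. For $S\subset\{1,\dots,n\}$ with $|S|=n-j$, $j\geq 1$, we get $L_S(\x)^2=q^{2n}(1-v^j)^2$. All other $L_S$ vanish at $\x$. The binomial theorem yields
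\[
\lambda(\x)V(\x)=(qe^{1-q})^{2n}\bigl[(1+\gamma)^n-2(1+\gamma v)^n+(1+\gamma v^2)^n\bigr].
\]
For $n\ge6$ choose $q=1$. The value is then $(1+\gamma)^n-1>1.14$. For $n=5$ choose $q=6/7$. Then $(qe^{1-q})^{10}>0.8932$ and
\[
(1+\gamma)^5>1.8863,\qquad(1-\gamma/6)^5<0.8922,\qquad(1+\gamma/36)^5>1.0189 .
\]
So the value exceeds $0.8932\cdot1.1208>1.001$.

(b) For small $z>0$ choose the parameters so that
\[
\eta(\x)=z^5\sum_{i=1}^kx_i+x_1x_2x_3+x_4(x_1x_2+x_1x_3+x_2x_3)+x_5(x_1+x_2+x_3).
\]
Let $S=\{1,2,3,4\}$ and $T=S\cup\{5\}$. The arithmetic--geometric mean inequality, applied to the four cubic terms and to the last six terms, gives $\eta(\x)\ge4(\x^S)^{3/4}$ and $\eta(\x)\ge6(\x^T)^{1/2}$. Consequently
\[
\lambda(\x_S)(\x_S^S)^2\le\max_{w\geq0} w^{8/3}e^{-4w}\le1,\qquad
\lambda(\x_T)(\x_T^T)^2\le\max_{w\geq0} w^4e^{-6w}=(4/9)^2e^{-4}.
\]
Let $y$ be the fifth coordinate of $\x_T$. On the face where $x_i=0$ for all $i>5$, interpolation at the $32$ support points in that face shows that
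\[
L_T(\x)=\x^T/\x_T^T,\qquad L_S(\x)=(1-x_5/y)\,\x^S/\x_S^S .
\]
In this face take $x_1=x_2=x_3=\zeta$, $x_4=2/(3\zeta^2)$ and $x_5=2/(3\zeta)$. At least one choice $\zeta\in\{z,2z\}$ gives $|1-x_5/y|\ge1/3$. Since $\x^S=2\zeta/3$ and $\x^T=4/9$, the terms for $S$ and $T$ in \eqref{e:lagr} give
\[
V(\x)\ge e^4+4z^2/81 .
\]
On the other hand $\eta(\x)=4+O(z^3)$, so $1/\lambda(\x)=e^4+O(z^3)$, with constants that do not depend on the design. For sufficiently small $z$ this contradicts \eqref{e:KW}.
\end{proof}

\end{document}
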